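# Optimal Trade-off Between Rounds and Simulations in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much adaptivity is needed to estimate, by simulation, the equilibrium value of a finite-horizon two-person zero-sum Markov game with an arbitrary state space. With $n$ actions per player and horizon $H$, nonadaptive sampling uses about $n^{2H}$ simulations in a single round. The recursive Exp3 algorithm of Chang, Hu, Fu, and Marcus uses about $n^H$, but it takes about $(n/\epsilon^2)^H$ successive rounds for accuracy $\epsilon$. We show that for fixed $H$ and $1\le k\le H$, the number of rounds necessary and sufficient to lower the exponent of $n$ to $2H-k$ is $\epsilon^{-k/(2H)}$, up to logarithmic factors. Below this threshold, the exponent is at least $2H-k+1$. In particular, about $\epsilon^{-1/2}$ rounds give the full saving at every fixed horizon. When $\epsilon$ is fixed and $H$ grows, $2^{\Theta(H)}$ rounds are necessary and sufficient to reach $n^{(2-c)H}$ simulations, for every $c\in(0,1)$.

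**Index Terms**

Markov game, adaptive sampling, parallel simulation, sample average approximation, lower bounds

## I. INTRODUCTION

Consider a two-person zero-sum Markov game (MG) with horizon $H$, an arbitrary state space, and action sets $A$ and $B$ of size $n\ge2$. If the maximizer plays $a$ and the minimizer plays $b$ at state $x$, the reward is $R(x,a,b,w)\ge0$ and the next state is $f(x,a,b,w)$, where $w\sim U(0,1)$. We assume that the total reward on every trajectory is at most one. The problem is to estimate the equilibrium value $V_0^*(x_0)$ at a given initial state.

A *simulation* specifies $(a_i,b_i,w_i)$ for $i=0,\dots,H-1$ and returns the resulting trajectory from $x_0$, with its rewards. A *round* is a batch of simulations chosen from the outcomes of earlier rounds. Consider randomized algorithms that use at most $D$ rounds and, on every game, return an estimate within $\epsilon$ of $V_0^*(x_0)$ with probability at least $2/3$. Let $N(n,H,\epsilon,D)$ be the infimum, over these algorithms, of the worst-case expected number of simulations.

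The nonadaptive algorithm of Kearns *et al.* [2] examines every action pair at every sampled state. It needs one round, and its cost grows as $n^{2H}$. Chang *et al.* [1] introduced an adaptive alternative, RExp3MG, in which both players run Exp3 [3] at each state of a recursive sample average approximation (SAA) game. Their bias bound calls for $T=O(H^2n\epsilon^{-2}\ln n)$ iterations per state. With $J$ noise samples per stage, RExp3MG makes $(JT)^H$ simulations, which halves the exponent of $n$. However, it takes $T^H$ rounds, because each iteration waits for a complete recursive call.

We ask how much of this waiting is unavoidable. Below, $\tilde O$ hides powers of $\ln(n/\epsilon)$ and constants that depend on $H$. For each $1\le k\le H$, we prove the following.

- $\tilde O(\epsilon^{-k/(2H)})$ rounds suffice with $\tilde O(n^{2H-k}\epsilon^{-2k}J^H)$ simulations, where $J=\tilde O(\epsilon^{-2})$ (Theorem 3.1).
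- For small $\epsilon$ and large $n$, every algorithm with at most $2^{-H}\epsilon^{-k/(2H)}$ rounds needs at least $64^{-H}\epsilon^2n^{2H-k+1}$ simulations (Theorem 4.1).

The optimal exponent of $n$ is therefore a staircase. Away from its jumps, as $\epsilon\to0$ with $\epsilon=n^{-o(1)}$,

$$N(n,H,\epsilon,\epsilon^{-\beta})=n^{\,2H-\min\{H,\lfloor 2H\beta\rfloor\}+o(1)}.\tag{1}$$

The case $k=H$ matches the number of simulations of RExp3MG up to logarithmic factors, and reduces the number of rounds from about $(n/\epsilon^2)^H$ to $\tilde O(\epsilon^{-1/2})$. We also show that an exponential dependence on $H$ must remain. At constant accuracy, saving a fixed fraction of the exponent $2H$ requires exponentially many rounds (Theorem 4.2).

These bounds do not follow from the case $H=1$. Multiplying the best one-stage round bound over $k$ stages gives $\epsilon^{-k/2}$, and the true exponent is $H$ times smaller. To attain it, the computation at a state has to proceed while the values of its successors are still being computed.

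We count simulations and rounds, and do not charge for arithmetic between rounds. Our bounds match in the exponent of $n$, but we do not determine the power of $\epsilon$ in the number of simulations.

Section II treats a matrix game whose entries become accurate gradually. Section III applies this result recursively to MGs. Section IV proves the lower bounds and derives the trade-off, and Section V concludes. Throughout, $C$ is an absolute constant that may change between occurrences, and $\|\cdot\|$ is the largest absolute entry. We write $\operatorname{val}(M)$ for the value of a matrix game, and recall that $|\operatorname{val}(M)-\operatorname{val}(M')|\le\|M-M'\|$.

## II. MATRIX GAMES WITH GRADUALLY REVEALED PAYOFFS

Fix $\tau,\delta\in(0,1]$, an integer $r\ge1$, and a positive nonincreasing sequence $u(0)=1,u(1),\dots$ that tends to zero. Let $M$ be an $n\times n$ matrix with $\|M\|\le2$. Let $M^{(0)},\dots,M^{(r-1)}$ be fixed matrices such that

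$$\|M^{(j)}-M\|\le\tau u(j)^2.\tag{2}$$

The algorithm runs for $r$ steps. At the end of each step it may *open* actions in the disjoint union $I=A\sqcup B$. Let $o_i$ be the step at which $i$ is opened, with $o_i=\infty$ if it never is. The *age* of $i$ at step $t$ is $\max\{t-o_i,0\}$. At step $t$ the algorithm sees $\hat M_t(a,b)=M^{(j)}(a,b)$, where $j$ is the larger of the ages of $a$ and $b$. The goal is to estimate $\operatorname{val}(M)$ while opening few actions.

For $y=(y_A,y_B)\in\mathbb R^I$, put $Gy=(My_B,-M^\top y_A)$, and define $\hat G_t$ from $\hat M_t$ in the same way. Both maps are skew-symmetric. Let $u_t(i)$ be $u$ evaluated at the age of $i$ at step $t$. By (2),

$$|(\hat G_t-G)_{ii'}|\le\tau\min\{u_t(i),u_t(i')\}^2.\tag{3}$$

Let $Z\subset\mathbb R^I$ be the set of pairs of mixed actions, and put

$$\operatorname{top}(S)=\max_{a\in A}S(a)+\max_{b\in B}S(b)=\max_{z\in Z}\langle z,S\rangle.$$

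For $z=(p,q)\in Z$, the quantity $\operatorname{top}(Gz)$ is the duality gap, so it bounds $|p^\top Mq-\operatorname{val}(M)|$.

Let $\kappa(j)=u(j-1)-u(j)$ for $j\ge1$. These weights are nonnegative and satisfy $\sum_{j>s}\kappa(j)=u(s)$. For any sequence $(d_t)$, write $\bar d_t=\sum_{j\ge1}\kappa(j)d_{t-j}$. If $d_t=0$ for $t\le0$, collecting coefficients gives

$$\sum_{t=1}^s(d_t-\bar d_t)=\sum_{t=1}^su(s-t)d_t.\tag{4}$$

Figure 1 describes the algorithm, which is a damped, implicit form of fictitious play. The vector $S_t$ contains randomly perturbed scores of the actions against the accumulated play $y_t$. The damping uses the weights $\kappa$, so it follows the rate at which the payoffs are revealed. The vector $u_t^2$ is the coordinatewise square of $u_t$.

> **Damped Fictitious Play (DFP)**
>
> **Initialization:** Draw independent $\xi_i$, $i\in I$, from the exponential distribution with tail $n^{-\delta s/(10\tau)}$, $s\ge0$, conditioned on $\xi_i\le20\tau/\delta$. Set $y_t=0$ and $S_t=\xi$ for $t\le0$.
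>
> **For each** $t=1,\dots,r$:
>
> 1. Set $c_t=1-\langle u_t^2,\bar y_t\rangle$.
> 2. Set $P_t(i)=\bar S_t(i)$ if $i$ is open, and $P_t(i)=\xi_i+(\hat G_t\bar y_t)(i)$ otherwise.
> 3. Find $z_t\in Z$ such that $\langle z_t,S_t\rangle=\operatorname{top}(S_t)$, where
> $$m_t=\langle u_t,z_t\rangle,\qquad \eta_t=c_t/m_t,\qquad v_t=\eta_tz_t,\qquad S_t=P_t+\hat G_tv_t.$$
> 4. Set $y_t=\bar y_t+v_t$. Open each unopened action whose score in $S_t$ is within $3\tau$ of the highest score among its player's actions.
>
> **Output:** $p^\top\hat M_rq$, where $(p,q)=\sum_tv_t/\sum_t\eta_t$.

Fig. 1. The DFP algorithm

Since $u_t>0$, the vector $P_t+c_t\hat G_tz/\langle u_t,z\rangle$ is continuous in $z\in Z$. Kakutani's fixed-point theorem, applied to its set of maximizers in $Z$, shows that $z_t$ exists.

**Theorem 2.1:** Let $U=\sum_{j=0}^{r-1}u(j)$.

1. For every draw of $\xi$, the output of DFP is within $\tau\big(77U/(\delta r)\big)^2$ of $\operatorname{val}(M)$.
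2. The expected number of opened actions is at most $Cn^\delta\big(r/(\tau u(r-1))\big)^2\ln^2(nr/\delta)$.

Part 1 bounds the square root of the output error by a constant multiple of the time average of the square roots of the input errors. Averaging preserves every decay rate $j^{-\alpha}$ with $\alpha<1$. This is why the rate will not deteriorate in the recursion.

*Proof:* We first note that

$$0\le c_t\le1,\qquad\langle u_t^2,y_t\rangle\le1.\tag{5}$$

Indeed, $u_t$ is nonincreasing in $t$, so induction gives $\langle u_t^2,\bar y_t\rangle\le1$. Then $\langle u_t^2,v_t\rangle\le\langle u_t,v_t\rangle=c_t$ gives the second inequality. In particular, all $v_t$ and $y_t$ are nonnegative.

*Accuracy of the scores.* Let $e_t=S_t-\xi-Gy_t$. We claim that

$$|e_t(i)|\le\tau\ \text{ for }t\le o_i,\qquad |e_t(i)|\le2\tau\ \text{ for all }t.\tag{6}$$

For $t\le0$ the error is zero. For $1\le t\le o_i$, we have $e_t(i)=((\hat G_t-G)y_t)(i)$, and (3) and (5) apply. For $t>o_i$,

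$$e_t(i)=\bar e_t(i)+((\hat G_t-G)v_t)(i).$$

By (3), the last term has absolute value at most $\tau u_t(i)\langle u_t,v_t\rangle\le\tau u(t-o_i)$. In $\bar e_t(i)$, the times up to $o_i$ have total weight $u(t-o_i-1)$. By induction,

$$|e_t(i)|\le2\tau-\tau u(t-o_i-1)+\tau u(t-o_i)\le2\tau.$$

*Playing young actions lowers the highest scores.* For $t\ge1$, let $\lambda_t^A$ and $\lambda_t^B$ be the maxima of $S_t$ on $A$ and $B$. For $t\le0$, set both equal to $\Lambda=(20/\delta+3)\tau$. Let $\lambda_t=\lambda_t^A+\lambda_t^B$.

For $i\in A$, we always have $S_s(i)\le\lambda_s^A$, and $S_s(i)\le\lambda_s^A-3\tau$ when $s<o_i$. Hence $\bar S_t(i)\le\bar\lambda_t^A-3\tau u_t(i)$. If $i$ is not yet open, then $u_t(i)=1$ and

$$P_t(i)-\bar S_t(i)=((\hat G_t-G)\bar y_t)(i)-\bar e_t(i)\le2\tau.$$

Thus $P_t(i)\le\bar\lambda_t^A-\tau u_t(i)$ for every $i\in A$, and likewise on $B$. Skew-symmetry now gives

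$$\lambda_t=\langle z_t,S_t\rangle=\langle z_t,P_t\rangle\le\bar\lambda_t-\tau m_t.$$

Applying (4) to $d_t=2\Lambda-\lambda_t$, we obtain

$$\tau\sum_{t=1}^rm_t\le\sum_{t=1}^ru(r-t)(2\Lambda-\lambda_t).$$

Let $v=\sum_tv_t$. By (4), $v=\sum_tu(r-t)y_t$. Since $\xi\ge0$, (6) gives $\operatorname{top}(Gy_t)\le\lambda_t+4\tau$. By sublinearity, $\operatorname{top}(Gv)\le\sum_tu(r-t)(\lambda_t+4\tau)$. Adding the two bounds yields

$$\tau\sum_{t=1}^rm_t+\operatorname{top}(Gv)\le(2\Lambda+4\tau)U.\tag{7}$$

*The total step length.* Define $\rho(0)=1$ and $\rho(j)=\sum_{l=1}^j\kappa(l)\rho(j-l)$. Then $0\le\rho\le1$ and $y_t=\sum_{s=1}^t\rho(t-s)v_s$. By (4), $\sum_{j=0}^su(s-j)\rho(j)=1$, so $\sum_{j\le s}\rho(j)\le1/u(s)$. It follows that, for $b\in(0,1]$,

$$\sum_{j\ge0}\rho(j)\min\{b,u(j)\}^2=\int_0^b2\sigma\sum_{j:\,u(j)\ge\sigma}\rho(j)\,d\sigma\le2b.$$

If $v_s(i)>0$, then $i$ has its player's highest score at step $s$, so $o_i\le s$. Hence $u_t(i)\le\min\{u_s(i),u(t-s)\}$ for $t\ge s$. Therefore

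$$\sum_{t=1}^r(1-c_t)\le\sum_{t=1}^r\langle u_t^2,y_t\rangle\le2\sum_{s=1}^r\langle u_s,v_s\rangle=2\sum_{s=1}^rc_s,$$

and $\sum_tc_t\ge r/3$. Put $Y=\sum_t\eta_t$. Since $c_t=\eta_tm_t\le1$, the Cauchy–Schwarz inequality gives

$$r^2/9\le\Big(\sum_t\sqrt{\eta_tm_t}\Big)^2\le Y\sum_tm_t.\tag{8}$$

By (3) and (5), $\|(\hat G_r-G)v\|\le\tau\langle u_r^2,v\rangle\le\tau U$. The output error is therefore at most $(\operatorname{top}(Gv)+\tau U)/Y$. By (7), the numbers $\tau\sum_tm_t$ and $\operatorname{top}(Gv)+\tau U$ have sum at most $51\tau U/\delta$. Their product is at most a quarter of the square of this bound. By (8), the error is at most

$$\frac{9}{\tau r^2}\cdot\frac14\Big(\frac{51\tau U}{\delta}\Big)^2\le\tau\Big(\frac{77U}{\delta r}\Big)^2.$$

This proves part 1.

*The number of opened actions.* We treat $A$; the argument for $B$ is the same. We first approximate all possible score trajectories by a finite family that does not depend on $\xi$.

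We have $Y\le Y_0:=r/u(r-1)$. Given a trajectory, take $\ell=\lceil8(Y_0/\tau)^2\ln(4nr)\rceil$ independent samples from the distribution that gives mass $v_s(b)/Y_0$ to $(s,b)\in\{1,\dots,r\}\times B$ and the remaining mass to a null symbol. A sample $(s,b)$ contributes $Y_0\rho(t-s)M(a,b)$ to the coordinate $(t,a)$ if $t\ge s$. All other contributions are zero. The contribution to $(t,a)$ lies in $[-2Y_0,2Y_0]$ and has mean $(Gy_t)(a)$.

By Hoeffding's inequality and a union bound, some sample has an average $F_t(a)$ within $\tau$ of $(Gy_t)(a)$ for all $t$ and $a$. The array $F$ belongs to a fixed family of at most $(nr+1)^\ell$ arrays.

Round $\max_a(\xi_a+F_t(a))$ up to a multiple $\mu_t$ of $\tau$. Given $F$, each $\mu_t$ has at most $22/\delta$ possible values. Set $\zeta_a=\min_t(\mu_t-F_t(a))$. Then $\xi_a\le\zeta_a$ for every $a$. By (6), $|S_t(a)-\xi_a-F_t(a)|\le3\tau$, so every opened action also satisfies $\xi_a\ge\zeta_a-10\tau$.

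Now fix $\zeta$, and suppose first that the $\xi_a$ are unconditioned exponentials. Condition on the set $\{a:\xi_a\ge\zeta_a-10\tau\}$. By memorylessness, its members independently satisfy $\xi_a>\zeta_a$ with probability at least $n^{-\delta}$. The probability that the set has at least $K$ members and none does so is at most $\exp(-Kn^{-\delta})$.

The event $\max_{a\in A}\xi_a\le20\tau/\delta$ has probability at least $1-1/n\ge1/2$. A union bound over $F$ and $\mu$ therefore gives

$$\Pr(\text{at least }K\text{ actions of }A\text{ are opened})\le2(nr+1)^\ell(22/\delta)^r\exp(-Kn^{-\delta}).$$

Integrating this tail bounds the expectation by $n^\delta\big(2+\ell\ln(nr+1)+r\ln(22/\delta)\big)$. Since $Y_0/\tau\ge r$, part 2 follows. ■

Grigoriadis and Khachiyan [4] solve a matrix game by reading $O(\epsilon^{-2}\ln n)$ rows and columns in sequence. With exact matrix-vector products, Karmarkar *et al.* [5] need $\tilde O(\epsilon^{-2/3})$ products, which is optimal for deterministic methods [6]. These works assume that an answer is exact when it arrives.

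Several ingredients of DFP have precedents. Step sizes tied to the movement of the iterates, and regularization toward several earlier iterates, appear in [5]. Random enlargement of a small working set follows Clarkson [7], and exponential perturbation follows Kalai and Vempala [8]. The counting argument combines the sampling of sparse strategies [9] with a use of memorylessness similar to that in [10].

## III. RECURSIVE EXTENSION OF DFP FOR MARKOV GAMES

### A. Background

The equilibrium values satisfy $V_H^*=0$ and $V_i^*(x)=\operatorname{val}(Q_i^*(x,\cdot,\cdot))$, where

$$Q_i^*(x,a,b)=E_w\big[R(x,a,b,w)+V_{i+1}^*(f(x,a,b,w))\big].$$

We use the recursive SAA game of [1, Section IV], written as a tree. For each stage $i$, draw independent uniform numbers $g_i(1),\dots,g_i(J)$. A node of *height* $h$ is a sequence of $H-h$ triples $(a,b,j)$. It specifies a partial trajectory in which the index $j$ at stage $i$ selects the noise $g_i(j)$.

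The value $V(\nu)$ of a leaf $\nu$ is its total reward, which one simulation reveals. For every other node,

$$V(\nu)=\operatorname{val}(M_\nu),\qquad M_\nu(a,b)=\frac1J\sum_{j=1}^JV(\nu,(a,b,j)).$$

**Lemma 3.1:** If $J=\lceil CH^3\epsilon^{-2}\ln(nH/\epsilon)\rceil$ with $C$ large enough, then $|V(\text{root})-V_0^*(x_0)|\le\epsilon/2$ with probability at least $2/3$.

*Proof:* For a node $\nu$ at stage $i$, with state $x$ and accumulated reward $s$, put $V^*(\nu)=s+V_i^*(x)\in[0,1]$. Given the samples of the earlier stages, the numbers $V^*(\nu,(a,b,j))$, $j\le J$, are independent with mean $s+Q_i^*(x,a,b)$.

There are at most $2(n^2J)^H$ triples $(\nu,a,b)$. By Hoeffding's inequality, all the corresponding averages are within $\epsilon/(2H)$ of their means, except with probability at most $4(n^2J)^H\exp(-J\epsilon^2/(2H^2))\le1/3$. On this event, induction on the height gives $|V(\nu)-V^*(\nu)|\le h\epsilon/(2H)$. ■

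### B. Recursive DFP

Fix $\delta,\theta\in(0,1]$ and a smallest working accuracy $\epsilon_0\in(0,1]$. Set

$$\alpha=\frac1{1+\theta},\qquad u(j)=(j+1)^{-\alpha},\qquad\Gamma=6\Big(\frac{154}{\delta\theta}\Big)^{1+\theta}.$$

Define the round budgets $D(h,0,\epsilon)=1$ and, for $1\le k\le h$,

$$D(h,k,\epsilon)=\binom hk\Gamma^k\epsilon^{-(1+\theta)k/(2h)}.$$

In Figure 2, the argument $k$ is the number of factors of $n$ to be saved. A call first estimates all its children coarsely, and asks each of them to save $k$ factors. It then uses DFP to refine only a few rows and columns. This saves one factor, so the refining calls need to save only $k-1$.

> **Recursive DFP:** $\mathrm{RDFP}(\nu,k,\epsilon)$
>
> **Input:** a node $\nu$ of height $h$, an integer $0\le k\le h$, and $\epsilon\in(0,1]$.
>
> If $k=0$, simulate all leaves below $\nu$ and return $V(\nu)$. Otherwise replace $\epsilon$ by $\max\{\epsilon,\epsilon_0\}$ and continue.
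>
> **Coarse phase:** If $k=h$, set $\tau=1$ and $M^{(0)}=0$. If $k<h$, set $\tau=\epsilon^{(h-1)/h}$ and call $\mathrm{RDFP}(\cdot,k,\tau)$ on all children in parallel. Let $M^{(0)}(a,b)$ be the average of the $J$ results for $(a,b)$.
>
> **Adaptive phase:** Run DFP for $r=\lceil(\Gamma/6)(\tau/\epsilon)^{(1+\theta)/2}\rceil$ steps, with $W=\lceil2D(h-1,k-1,\tau)\rceil$ rounds between consecutive steps. Supply its entries as follows.
>
> 1. When the first of $a$ and $b$ is opened, start $\mathrm{RDFP}(\cdot,k-1,\tau4^{-\alpha l})$ on the $J$ children of $(a,b)$, for all $l=1,\dots,\lceil\log_2r\rceil$ in parallel.
> 2. For an age $j$ with $2^{l-1}\le j<2^l$, let $\tilde M^{(j)}(a,b)$ be the average of the results at level $l$.
> 3. With $\sigma_j=\tau u(j)^2$, let $M^{(j)}(a,b)$ be the point nearest to $\tilde M^{(j)}(a,b)$ in the interval with center $M^{(j-1)}(a,b)$ and radius $\sigma_{j-1}-\sigma_j$.
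>
> **Output:** the output of DFP, clipped to $[0,1]$. Unfinished calls are abandoned.

Fig. 2. The RDFP algorithm. Different calls use independent randomness, and concurrent calls share rounds.

### C. Analysis of RDFP

**Theorem 3.1:** Let $1\le k\le H$ and $\epsilon,\delta,\theta\in(0,1]$. Run $\mathrm{RDFP}(\text{root},k,\epsilon/4)$ with $\epsilon_0=\epsilon/(4H)$. For any samples $g_i(j)$, the output is always within $\epsilon/2$ of $V(\text{root})$, and the number of rounds is at most

$$4\binom Hk\Gamma^k\epsilon^{-(1+\theta)k/(2H)}.$$

The expected number of simulations is at most

$$\binom HkJ^Hn^{2H-k}\Phi^k,\qquad\text{where }\ \Phi=Cn^\delta\Gamma^4(H/\epsilon)^{2+2\theta}\ln^3(n\Gamma H/\epsilon).$$

With $J$ as in Lemma 3.1, the output is within $\epsilon$ of $V_0^*(x_0)$ with probability at least $2/3$.

*Proof:* Keep $\epsilon_0$ and $\Phi$ fixed, and let $\epsilon$ now denote the argument of a general call. We show by induction on $h$ that the call takes at most $D(h,k,\epsilon)$ rounds, has error at most $\epsilon+h\epsilon_0$, and makes at most

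$$N_{h,k}=\binom hkJ^hn^{2h-k}\Phi^k$$

simulations in expectation. This is clear for $k=0$. For $k\ge1$, it suffices to treat $\epsilon\ge\epsilon_0$ and to prove the error bound $\epsilon+(h-1)\epsilon_0$.

*Rounds.* The exponent of $1/\epsilon$ in any round budget is at most $1/(2\alpha)$. A call at level $l$ therefore finishes within $2^lD(h-1,k-1,\tau)\le2^{l-1}W$ rounds. Thus every entry is available when DFP needs it. The adaptive phase takes at most

$$rW\le\Gamma(\tau/\epsilon)^{(1+\theta)/2}D(h-1,k-1,\tau)=\binom{h-1}{k-1}\Gamma^k\epsilon^{-(1+\theta)k/(2h)}$$

rounds. The equality holds for both choices of $\tau$. If $k<h$, the coarse phase takes at most

$$D(h-1,k,\tau)=\binom{h-1}k\Gamma^k\epsilon^{-(1+\theta)k/(2h)}$$

rounds. By Pascal's rule, the total is at most $D(h,k,\epsilon)$.

*Error.* Fix in advance the randomness of every child call that could be started. This determines all the matrices $M^{(j)}$ independently of the vector $\xi$ used at $\nu$.

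Put $e=(h-1)\epsilon_0$. By induction, $\|M^{(0)}-M_\nu\|\le\sigma_0+e$ and $\|\tilde M^{(j)}-M_\nu\|\le\sigma_j+e$. Entrywise,

$$M^{(j)}\le\max\{\tilde M^{(j)},\,M^{(j-1)}-(\sigma_{j-1}-\sigma_j)\},$$

and there is a symmetric lower bound. Induction on $j$ gives $\|M^{(j)}-M_\nu\|\le\sigma_j+e$.

Hence there is a matrix $M$ with $\|M-M_\nu\|\le e$ and $\|M-M^{(r-1)}\|\le\sigma_{r-1}$. Since $\|M^{(j)}-M^{(j-1)}\|\le\sigma_{j-1}-\sigma_j$, this matrix satisfies (2), and $\|M\|\le2$. Also $U\le r^{1-\alpha}/(1-\alpha)\le2r^{1-\alpha}/\theta$. By Theorem 2.1, the error is at most

$$e+\tau\big(154/(\delta\theta)\big)^2r^{-2\alpha}\le e+\epsilon.$$

*Simulations.* We have $r/(\tau u(r-1))\le r^2/\tau\le\Gamma^2\epsilon_0^{-1-\theta}$. By Theorem 2.1, the expected number of opened actions, multiplied by $\lceil\log_2r\rceil$, is at most $\Phi$. Whether a child call is started is independent of that call's own randomness. The expected number of simulations is therefore at most

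$$n^2JN_{h-1,k}+nJ\Phi N_{h-1,k-1}=N_{h,k},$$

where $N_{h-1,h}=0$. This completes the induction. The theorem follows by applying these bounds at the root and using Lemma 3.1. ■

In particular, take $\delta=1/\log_2n$ and $\theta=1/(1+\ln(nH/\epsilon))$. Then $n^\delta=2$, $(H/\epsilon)^\theta\le3$, and $\Gamma\le C\ln^2(nH/\epsilon)$. This gives $\tilde O(\epsilon^{-k/(2H)})$ rounds and $\tilde O(n^{2H-k}\epsilon^{-2k}J^H)$ simulations, as stated in the introduction.

### D. Related work

The recursive SAA game, and the idea of proving a guarantee that holds for every choice of its samples, are due to [1]. Later work on planning without dependence on the state space, such as [11] and [12] for Markov decision processes, concentrates on the total number of simulations. Combining many coarse estimates with a few fine ones is the principle of multilevel Monte Carlo [13]. RDFP uses the accuracy levels to shorten waiting, since a state acts on a coarse estimate of a successor while the finer estimates are still running.

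## IV. LOWER BOUNDS AND THE OPTIMAL TRADE-OFF

### A. Background

The hard games are built from matrices whose value depends on one entry, hidden at the end of a chain of indices. Write $[m]=\{1,\dots,m\}$.

An *$(L,m,\gamma)$-pattern* consists of a zero-one matrix $M_0$ and sets $Z_\ell(i,i')\subset A\times B$, for $1\le\ell\le L$ and $i,i'\in[m]$. Only $i=1$ is used when $\ell=1$. For each $\ell$ the sets $Z_\ell(i,i')$ are pairwise disjoint, and each $Z_L(i,i')$ is a single action pair.

Given $\iota=(i_1,\dots,i_L)\in[m]^L$, put $i_0=1$ and $Z_\ell=Z_\ell(i_{\ell-1},i_\ell)$. Let $M_\ell$ be $M_0$ with the entries in $Z_1\cup\dots\cup Z_\ell$ flipped. For a bit $y$, let $M(\iota,y)$ be $M_{L-1}$ with its entry at $Z_L$ replaced by $y$. We require that $v_y=\operatorname{val}(M(\iota,y))$ not depend on $\iota$, and that $v_1-v_0\ge\gamma$.

**Lemma 4.1:** There is a $(2,n,1)$-pattern. For $d\ge2$ and $n\ge2d$, there is also a pattern with

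$$L=2d-2,\qquad m=\Big\lfloor\frac{n-1}{d-1}\Big\rfloor,\qquad\gamma=\frac1{d(d+1)}.$$

*Proof:* For the first pattern, take $M_0=0$, let $Z_1$ be row $i_1$, and let $Z_2=\{(i_1,i_2)\}$. There is a row of ones if $y=1$ and a column of zeros if $y=0$.

For the second, partition the rows into $A_1,\dots,A_d$, where $|A_1|=1$, $|A_d|\ge m$, and the other parts have size $m$. Partition the columns into $B_1,\dots,B_d$, where $B_d$ is nonempty and the other parts have size $m\ge2$. Let $M_0$ be one on the blocks $A_s\times B_s$ and zero elsewhere. Let $a_s$ be row number $i_{2s-2}$ of $A_s$. For $s<d$, let $b_s$ be column number $i_{2s-1}$ of $B_s$, and set

$$Z_{2s-1}=\{(a_s,b_s)\},\qquad Z_{2s}=\{(a_{s+1},b_s)\}.$$

Changing $\iota$ only permutes rows and columns, so it does not change the value.

If $y=1$, every column has a one in some row among $a_1,\dots,a_d$. Hence $v_1\ge1/d$. If $y=0$, consider $b_1,\dots,b_{d-1}$, one more column of $B_1$, and one column of $B_d$. Each row has at most one entry equal to one among these $d+1$ columns. Hence $v_0\le1/(d+1)$. ■

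### B. Recursive construction of the hard games

Fix a pattern. The state is the history of action pairs, so the transitions are deterministic and known. Give each internal node $\nu$ an independent uniform index vector $\iota^\nu$, and give the root a bit. If $\nu$ has bit $y$, its child $(a,b)$ receives the bit $M(\iota^\nu,y)(a,b)$. The only reward is the bit of the final leaf. A simulation is thus a query to one leaf.

By induction, a node of height $h$ with bit $y$ has value $(v_1-v_0)^hy$ plus a constant that depends only on $h$. The two root bits therefore give values at least $\gamma^H$ apart.

The *key* of a node is the leaf reached from it by always taking the action pair $Z_L$ of the current node. With the index vectors fixed, changing the bit of a node changes the bit of its key and of no other leaf.

### C. Analysis of the hard games

An algorithm may work on a subgame before it knows whether that subgame matters, and it may abandon subgames partway. To cover such strategies, the next lemma allows a different price for queries in each round.

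**Lemma 4.2:** Let $p\in(0,1)$ and $\chi=1-(1-p)^L$. Let $j_1,\dots,j_D$ be integers with $\sum_tp^{j_t}<\chi^h$. Run any randomized algorithm on the random game of height $h$, with either root bit. Let $t^*$ be the first round in which it queries the key of the root, and let $Q_t$ be its number of queries in round $t$. Put $\mu_t=E[Q_t\mathbf 1\{t^*\ge t\}]$. Then

$$\Pr(t^*\le D)\le(4L^2)^h\sum_{t=1}^Dm^{j_t-1-2h}\mu_t.\tag{9}$$

*Proof:* We use induction on $h$. If $h=0$, the hypothesis forces $j_t\ge1$ for all $t$, and $\Pr(t^*=t)\le\mu_t$ proves (9). Now let $h\ge1$. The indices $i_\ell$ and sets $Z_\ell$ below are those of the root. Let $\omega$ comprise all other index vectors and the randomness of the algorithm.

*Auxiliary runs.* For $1\le\ell\le L$, let *run $\ell$* be the execution in which the children of the root receive the bits $M_{\ell-1}$. It is determined by $(\omega,i_1,\dots,i_{\ell-1})$. Let $Q_t^\ell(K)$ be its number of queries in round $t$ below the children in a set $K$, and let $Q_t^\ell$ be the total. Let $K_t^\ell$ be the set of children whose keys it has queried by the end of round $t$.

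We use the following fact repeatedly. Suppose that the children's bits in two runs differ only on a set $Z$, and that one run queries no key of a child in $Z$ during its first $t$ rounds. Then the two runs make the same queries in rounds $1,\dots,t+1$.

Define

$$C_\ell=\bigcup_{i'}Z_\ell(i_{\ell-1},i'),\qquad\phi_\ell(K)=\frac{|K\cap C_\ell|}m+\frac{(L-1)|K|}{m^2}.$$

Given $i_1,\dots,i_{\ell-1}$, a fixed set $K$ meets $Z_\ell\cup\dots\cup Z_L$ with probability at most $\phi_\ell(K)$. Let $\sigma_\ell$ be the first $t$ with $\phi_\ell(K_t^\ell)>1/2$, or $\infty$ if there is none.

If $\sigma_\ell\ge t$, then with conditional probability at least $1/2$ the set $K_{t-1}^\ell$ misses $Z_\ell\cup\dots\cup Z_L$. In that case the actual run has $t^*\ge t$ and $Q_t=Q_t^\ell$. Consequently,

$$E[Q_t^\ell\mathbf 1\{\sigma_\ell\ge t\}]\le2\mu_t.\tag{10}$$

*Deadlines.* Put $s(t)=\sum_{t'\le t}p^{j_{t'}}$ and $\psi_\ell=\chi^{h-1}(1-(1-p)^\ell)$. Let $t_\ell$ be the largest $t\in\{0,\dots,D\}$ with $s(t)<\psi_\ell$. Then $t_L=D$. Let $\mathcal E_0$ be the sure event, and put

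$$\mathcal E_\ell=\mathcal E_{\ell-1}\cap\{\sigma_\ell>t_\ell\}\cap\{K_{t_\ell}^\ell\cap Z_\ell=\emptyset\}.$$

On $\mathcal E_L$ we have $t^*>D$. Write $K^\ell=K^\ell_{\min\{\sigma_\ell,t_\ell\}}$. Then

$$\Pr(\mathcal E_{\ell-1}\setminus\mathcal E_\ell)\le2E[\mathbf 1_{\mathcal E_{\ell-1}}\phi_\ell(K^\ell)].\tag{11}$$

To see this, condition on $(\omega,i_1,\dots,i_{\ell-1})$, which determines $\mathcal E_{\ell-1}$. If $\sigma_\ell\le t_\ell$, then $2\phi_\ell(K^\ell)>1$. Otherwise $K^\ell$ meets $Z_\ell$ with probability at most $\phi_\ell(K^\ell)$.

*Reduction to one child.* Fix $\ell$ and a child $e$. An algorithm for the subgame at $e$ can imitate run $\ell$ by drawing $i_1,\dots,i_{\ell-1}$ and all the other subgames itself. Up to and including the round in which it first queries the key of $e$, the imitation is exact, whatever the bit of $e$.

The imitating algorithm knows the keys of the other children. Before each of these rounds $t$, it can therefore compute $K_1^\ell,\dots,K_{t-1}^\ell$ correctly by assuming that they do not contain $e$. Its later behavior affects neither side of (9). We may thus apply the induction hypothesis with any stopping rule based on these sets and on $i_1,\dots,i_{\ell-1}$.

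Put $w_t=(4L^2)^{h-1}m^{j_t+1-2h}$. First stop the imitation after round $\min\{\sigma_\ell,t_\ell\}$, and use the integers $j_t$. They are admissible because $s(t_\ell)<\chi^{h-1}$. Summing over $e$ and using (10), we obtain

$$E|K^\ell|\le2\sum_{t=1}^Dw_t\mu_t.\tag{12}$$

*Children in $C_\ell$.* Call a round $t\le t_\ell$ *early* if $\ell\ge2$ and $t\le t_{\ell-1}+1$, and *late* otherwise. Let $j_t'=j_t$ in early rounds and $j_t'=j_t-1$ in late rounds.

We check that $\sum_{t\le t_\ell}p^{j_t'}<\chi^{h-1}$. For $\ell=1$, the sum is $s(t_1)/p<\psi_1/p=\chi^{h-1}$. If there are no late rounds, it is $s(t_\ell)<\chi^{h-1}$. In the remaining case, $s':=s(t_{\ell-1}+1)\ge\psi_{\ell-1}$, and the sum is

$$s'+\frac{s(t_\ell)-s'}p<\psi_{\ell-1}+\frac{\psi_\ell-\psi_{\ell-1}}p=\chi^{h-1}.$$

Let $\mathcal F_t$ be the event that $\sigma_\ell\ge t$ and, when $\ell\ge2$, that the set $K=K^\ell_{\min\{t-1,t_{\ell-1}\}}$ satisfies $K\cap Z_{\ell-1}=\emptyset$ and $\phi_{\ell-1}(K)\le1/2$. These events decrease with $t$. On $\mathcal E_{\ell-1}$, they hold for all $t\le\sigma_\ell$.

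Now let the imitation perform round $t$ only if $e\in C_\ell$ and $\mathcal F_t$ holds. Applying the induction hypothesis with the integers $j_t'$ and summing over $e$ gives

$$E[\mathbf 1_{\mathcal E_{\ell-1}}|K^\ell\cap C_\ell|]\le\sum_{t\text{ early}}w_tE[\mathbf 1_{\mathcal F_t}Q_t^\ell(C_\ell)]+\sum_{t\text{ late}}\frac{w_t}mE[\mathbf 1_{\mathcal F_t}Q_t^\ell(C_\ell)].$$

In a late round, the expectation is at most $2\mu_t$ by (10). In an early round, $\mathcal F_t$ implies that runs $\ell-1$ and $\ell$ make the same queries and that $\sigma_{\ell-1}\ge t$. Run $\ell-1$ and $\sigma_{\ell-1}$ do not depend on $i_{\ell-1}$, and the $m$ possible sets $C_\ell$ are disjoint. By (10), the expectation is then at most $2\mu_t/m$. Hence

$$E[\mathbf 1_{\mathcal E_{\ell-1}}|K^\ell\cap C_\ell|]\le\frac2m\sum_{t=1}^Dw_t\mu_t.\tag{13}$$

Substituting (12) and (13) into (11) bounds its left side by $4Lm^{-2}\sum_tw_t\mu_t$. Summing over $\ell$ proves (9). ■

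**Theorem 4.1:** Let $1\le k\le H$, and write $N=N(n,H,\epsilon,D)$.

1. If $\epsilon\le256^{-H}$, $n\ge2\epsilon^{-1/(2H)}$, and $D\le2^{-H}\epsilon^{-k/(2H)}$, then $N\ge64^{-H}\epsilon^2n^{2H-k+1}$.
2. If $\epsilon<1/2$ and $D<\exp(k^2/(6H))$, then $N\ge n^{2H-k+1}/(3\cdot16^H)$. For $k=H$, the same bound holds whenever $D<2^H$.
3. If $\epsilon<1/2$, then $N\ge n^H/(3\cdot16^H)$ for every $D$.

*Proof:* Take a pattern with $\gamma^H>2\epsilon$. Run the algorithm with both root bits, using the same index vectors and randomness. Both outputs are accurate with probability at least $1/3$. In that case they differ, so the key of the root has been queried. Lemma 4.2 with $j_t=k$ now shows, for any integer $k$ and any $p\in(0,1)$, that

$$D<p^{-k}\big(1-(1-p)^L\big)^H\quad\Longrightarrow\quad N\ge\frac{m^{2H-k+1}}{3(4L^2)^H}.\tag{14}$$

For part 1, use the second pattern of Lemma 4.1 with $d=\lfloor(2\epsilon)^{-1/(2H)}\rfloor-1$. The assumptions give $d\ge2$, $n\ge2d$, $\gamma^H>2\epsilon$, and $L\ge\epsilon^{-1/(2H)}$. With $p=1/L$ we have $1-(1-p)^L>1/2$, so (14) applies. The bound follows from $m\ge n/(2d)$, $L\le2d$, and $d^{4H}\le(2\epsilon)^{-2}$.

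For parts 2 and 3, use the $(2,n,1)$-pattern. Take $p=1-k/(2H)$. Since $\ln(1-x)\ge-4x/3$ for $0\le x\le1/4$,

$$p^{-k}\big(1-(1-p)^2\big)^H\ge\exp\Big(\frac{k^2}{2H}-\frac{k^2}{3H}\Big)=\exp\Big(\frac{k^2}{6H}\Big).$$

For general $p$, the left side equals $p^{H-k}(2-p)^H$. As $p\to0$, it tends to $2^H$ when $k=H$, which completes part 2. It tends to infinity when $k=H+1$, which gives part 3. ■

### D. The optimal trade-off

**Theorem 4.2:**

1. Fix $H$ and $\beta>0$ with $2H\beta\notin\{1,\dots,H\}$. If $n\to\infty$ and $\epsilon\to0$ with $\ln(1/\epsilon)=o(\ln n)$, then (1) holds.
2. Fix $\epsilon\in(0,1/2)$ and $c\in(0,1)$. There is a constant $C'=C'(c,\epsilon)$ such that, for all $H$ and all $n\ge(2H)^{C'}$, the least $D$ with $N(n,H,\epsilon,D)\le n^{(2-c)H}$ satisfies
$$\exp(c^2H/24)\le D\le(C')^H.$$

*Proof:* For part 1, let $k=\min\{H,\lfloor2H\beta\rfloor\}$, so that $k<2H\beta$. If $k=0$, the upper bound follows by simulating the whole SAA tree in one round. Otherwise choose $\theta$ with $(1+\theta)k<2H\beta$, and fix any $\delta\in(0,1]$. Theorem 3.1 eventually uses at most $\epsilon^{-\beta}$ rounds and $n^{2H-k+\delta k+o(1)}$ simulations. Since $\delta$ is arbitrary, the upper bound follows.

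If $k<H$, then $\beta<(k+1)/(2H)$, and part 1 of Theorem 4.1, applied with $k+1$, gives the lower bound. If $k=H$, part 3 of that theorem gives it.

For part 2, apply part 2 of Theorem 4.1 with $k=\lceil cH/2\rceil$. If $D<\exp(c^2H/24)$ and $n^{c/2}\ge48$, then

$$N>48^{-H}n^{2H-cH/2}\ge n^{(2-c)H}.$$

For the upper bound, apply Theorem 3.1 with $k=H$, $\theta=1$, and $\delta=(1-c)/2$. It uses at most $4\Gamma^H/\epsilon$ rounds, where $\Gamma$ depends only on $c$, and at most $(nJ\Phi)^H$ simulations. For fixed $c$ and $\epsilon$, we have $J\Phi=O(n^\delta H^7\ln^4(nH))$. This is at most $n^{1-c}$ when $C'$ is large enough. ■

Trade-offs between rounds and queries go back to Valiant [14], and have been established for local search and fixed points by Brânzei and Li [15]. Karp and Zhang [16] study the parallel evaluation of game trees in which the players alternate. The chains in Lemma 4.1 adapt pointer chasing, a standard source of round lower bounds [17], [18]. Lemma 4.2 shows that the rounds required by nested chains multiply, even for algorithms that work on many subgames speculatively.

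## V. CONCLUDING REMARKS

At a fixed horizon, each factor of $n$ saved over nonadaptive sampling costs a factor of about $\epsilon^{-1/(2H)}$ in rounds, until the exponent of $n$ reaches $H$. The lower bounds already hold for games with known deterministic transitions and zero-one rewards. The upper bound holds for arbitrary stochastic transitions.

Three questions remain open: the logarithmic factors at the jumps of (1), the best power of $\epsilon$ in the number of simulations, and the base of the exponential in Theorem 4.2. It would also be useful to implement step 3 of DFP with low parallel arithmetic cost. For a fixed step length, that step is an ordinary matrix game on entries that have already been estimated.
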